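\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Step-sizes and strong convergence of the proximal point algorithm in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine when two sequences of step-sizes make the proximal point algorithm converge strongly for the same convex functions. They do so, in all complete CAT(0) spaces, if the times at which their partial sums double interlace boundedly. In every other case, each of the two sequences fails for some smooth convex function on $\ell^2$ for which the other succeeds. In particular, strong convergence of the algorithm is equivalent to that of the gradient flow exactly when $\gamma_n=O(\gamma_0+\dots+\gamma_{n-1})$. Faster growth can destroy strong convergence as well as create it.
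\end{abstract}

\section{Introduction}

Consider a proper, convex, lower semicontinuous function $f:X\to(-\infty,+\infty]$ which attains its minimum on a complete CAT(0) space $X$. Its resolvents \cite{Jos95} are the mappings
\[J_\lambda x={\arg\!\min}_{y\in X}\left[f(y)+\frac1{2\lambda}d^2(x,y)\right],\qquad \lambda>0.\]
By a {\it step-size sequence} we mean a sequence $\gamma=(\gamma_n)_{n\ge0}$ of positive reals whose partial sums $\sigma_n=\sum_{i<n}\gamma_i$ tend to infinity. A {\it $\gamma$-orbit} is a run of the proximal point algorithm, that is, a sequence $(x_n)_{n\ge N}$ with $x_{n+1}=J_{\gamma_n}x_n$, started at any point and at any index $N$.

Ba\v c\'ak \cite{Bac13} proved that every orbit converges weakly to a minimizer, and that it converges strongly if $f$ is uniformly convex or $X$ is locally compact. Leu\c stean and Sipo\c s \cite{LeuSip18} gave quantitative forms of the two strong convergence statements, and the step-sizes enter their two bounds differently. The rate of convergence for uniformly convex functions uses only a rate of divergence of $(\sigma_n)$, so it remains valid when the steps are enlarged. The rate of metastability for totally bounded spaces also uses an upper bound on the steps, and it deteriorates as this bound grows.

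This contrast suggests a question. Once both hypotheses are dropped, can large steps actually do harm? More generally, on which feature of the step-sizes does strong convergence depend? In other words, we ask for the structure of the sets
\[\cS(f)=\{\gamma\mid\text{every $\gamma$-orbit of $f$ converges strongly}\}.\]
Since $J_\lambda x$ converges strongly to a minimizer as $\lambda\to\infty$ \cite{Jos95}, one might expect larger steps only to help.

The closest earlier results compare the algorithm with the corresponding flow in linear spaces. Passty \cite{Pas81} showed that the two have the same convergence behaviour for square-summable step-sizes. G\"uler \cite[Section 5]{Gul91} extended this to bounded step-sizes for convex functions on Hilbert spaces, and deduced from Baillon's example \cite{Bai78} that the algorithm need not converge strongly. See \cite[Section 8]{PeySor10} for a survey of such equivalences, and \cite{BBDHV05,BauMatRei04} for further counterexamples, based on work of Hundal \cite{Hun04}. To our knowledge, arbitrary step-size sequences have not been compared with one another, even in Hilbert spaces.

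The answer involves the following notion. Put
\[n_0=1,\qquad n_{k+1}=\min\{n\mid\sigma_n\ge2\sigma_{n_k}\},\qquad T_k=\sigma_{n_k},\]
and call the $T_k$ the {\it doubling times} of $\gamma$. Primes will denote the same objects for a second sequence $\gamma'$. We say that $\gamma$ and $\gamma'$ {\it interlace} if there is a constant $K$ such that each interval $[T_k,T_{k+1}]$ contains at most $K$ of the $T'_j$, and each interval $[T'_j,T'_{j+1}]$ contains at most $K$ of the $T_k$.

\begin{theorem}\label{main}
For any step-size sequences $\gamma,\gamma'$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\gamma$ and $\gamma'$ interlace;
\item $\gamma\in\cS(f)\Leftrightarrow\gamma'\in\cS(f)$, for all $X$ and $f$ as above;
\item $\gamma\in\cS(f)\Rightarrow\gamma'\in\cS(f)$, for all convex $f:\ell^2\to\R$ with a $1$-Lipschitz gradient and a unique minimizer.
\end{enumerate}
\end{theorem}

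Condition (i) is symmetric, while (iii) asks for only one implication. Thus no step-size sequence is strictly better than another: any two are either equivalent or incomparable. The sequences equivalent to the gradient flow are exactly those with $\gamma_n=O(\sigma_n)$. This extends G\"uler's theorem to CAT(0) spaces and to its optimal range, which includes $\gamma_n=2^n$. For $\gamma_n=n!$, on the other hand, the algorithm can fail to converge strongly although the flow converges strongly from every point.

In Section~\ref{sec-pos} we prove (i)$\Rightarrow$(ii) by an explicit estimate between orbits. In Section~\ref{sec-neg} we prove (iii)$\Rightarrow$(i) in a stronger form: on any countable family of step-size sequences, interlacing is the only obstruction to prescribing where strong convergence holds and where it fails.

\section{Preliminaries and first results}

We normalize $f$ by $\min f=0$. The resolvents are nonexpansive, they fix the minimizers of $f$, and they satisfy (see \cite[Section 3.5]{Bac18})
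\begin{equation}\label{res}
d^2(J_\lambda x,z)+d^2(x,J_\lambda x)+2\lambda f(J_\lambda x)\le d^2(x,z)+2\lambda f(z)
\end{equation}
for all $x,z\in X$. We also use Reshetnyak's inequality (see \cite{BerNik08}), valid for any four points of a CAT(0) space:
\begin{equation}\label{quad}
d^2(w,u)+d^2(v,z)\le d^2(v,u)+d^2(w,z)+2d(v,w)d(u,z).
\end{equation}

Let $(x_n)_{n\ge N}$ be an orbit and $p$ a minimizer. By \eqref{res}, both $f(x_n)$ and $d(x_n,p)$ are nonincreasing, and
\begin{equation}\label{val}
2(\sigma_n-\sigma_N)f(x_n)\le d^2(x_N,p)\qquad(n>N).
\end{equation}
Hence a strong limit of an orbit is a minimizer. If $f$ is differentiable on a Hilbert space, then $J_\lambda=(I+\lambda\nabla f)^{-1}$ is surjective, so every orbit is a tail of one started at index $0$.

We shall observe orbits only at their doubling times. Call $(u_k)_{k\ge k_0}$ a {\it descent sequence along} $(T_k)$ if there are reals $E_k\ge0$ such that, for all $k\ge k_0$ and $z\in X$,
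\begin{align}
d^2(u_{k+1},z)+E_k&\le d^2(u_k,z)+2(T_{k+1}-T_k)f(z),\label{D1}\\
T_{k+1}f(u_{k+1})&\le E_k,\label{D2}\\
d^2(u_k,u_{k+1})&\le3\big(E_k+T_kf(u_k)\big).\label{D3}
\end{align}

\begin{lemma}\label{sample}
If $(x_n)$ is a $\gamma$-orbit, then $u_k=x_{n_k}$ is a descent sequence along the doubling times of $\gamma$.
\end{lemma}
\begin{proof}
Set
\[E_k=\sum_{n=n_k}^{n_{k+1}-1}\big(d^2(x_n,x_{n+1})+2\gamma_nf(x_{n+1})\big).\]
Summing \eqref{res} gives \eqref{D1}. Next, $E_k\ge2(T_{k+1}-T_k)f(u_{k+1})$ and $T_{k+1}\ge2T_k$ give \eqref{D2}. For \eqref{D3} we may assume $f(u_k)<\infty$. Let $m=n_{k+1}-1$, so that $\sigma_m<2T_k$. Summing \eqref{res} with $z=u_k$ gives $d^2(u_k,x_m)\le2T_kf(u_k)$, while $d^2(x_m,u_{k+1})\le E_k$. The triangle and Cauchy--Schwarz inequalities now yield \eqref{D3}.
\end{proof}

The {\it gradient flow} of $f$ is the semigroup $S_tx=\lim_n(J_{t/n})^nx$ on the closure of the domain of $f$ \cite{May98}. Summing \eqref{res} and using lower semicontinuity, we get
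\[d^2(S_tx,z)+2tf(S_tx)\le d^2(x,z)+2tf(z)\qquad(t>0).\]
So distances to minimizers are nonincreasing along the flow. Moreover, any sequence with $u_{k+1}=S_{2^k}u_k$ is a descent sequence along $(2^k)$, with $E_k=2^{k+1}f(u_{k+1})$. The numbers $2^k$ are the doubling times of $\mathbf1=(1,1,\dots)$.

\begin{lemma}\label{comb}
\begin{enumerate}[(i)]
\item $\gamma$ and $\mathbf1$ interlace if and only if $\gamma_n=O(\sigma_n)$.
\item If two sequences do not interlace, one can label them {\em coarse} and {\em fine} so that the following holds. For all $m$ and $R$, there are arbitrarily late steps $[\sigma_n,\sigma_{n+1}]$ of the coarse sequence which contain partial sums $s_0<\dots<s_m$ of the fine sequence with $s_l\ge Rs_{l-1}$ for $1\le l\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each interval $[2^j,2^{j+1}]$ contains at most two of the $T_k$, so interlacing means that $T_{k+1}/T_k$ is bounded. For $n_k\le n<n_{k+1}$ we have $\sigma_{n+1}/\sigma_n\le T_{k+1}/T_k$, and for $n=n_{k+1}-1$ we have $T_{k+1}/T_k\le2\sigma_{n+1}/\sigma_n$.

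(ii) One of the sequences, which we call coarse, has intervals $[T_k,T_{k+1}]$ containing arbitrarily many doubling times of the other. Such intervals occur arbitrarily late. The last step in such an interval begins in $[T_k,2T_k)$, so it contains all but at most one of those doubling times. We choose the $s_l$ among them.
\end{proof}

For example, near $\log T_k=s$ the gaps $\log T_{k+1}-\log T_k$ are of order $\log s$ for both $\gamma_n=n!$ and $\gamma_n=(n!)^2$, so these two sequences interlace. For $\gamma_n=2^{n^a}$, $a\ge1$, the gaps are of order $s^{1-1/a}$, so no two sequences of this family interlace.

\section{A comparison estimate for interlacing step-sizes}\label{sec-pos}

Suppose that $\gamma$ and $\gamma'$ interlace with constant $K$. As in the method of almost-orbits \cite{MiyKob82,Pas81}, we start one process at a late point of the other and show that they stay close. The errors will be added at the level of squared distances, as in the discretization estimates of Nochetto, Savar\'e and Verdi \cite{NSV00}. The difficulty is that the two sets of doubling times need not be within a bounded ratio of each other, and that the bound may involve only the process given first.

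For large $j$, define
\[a(j)=\max\{k\mid T_k\le T'_j/4\},\qquad c(j)=\min\{k\mid T_k\ge T'_{j+1}\}.\]

\begin{theorem}\label{shadow}
Let $a(j_0)\ge1$, and let $(u_k)_{k\ge a(j_0)-1}$ and $(v_j)_{j\ge j_0}$ be descent sequences along $(T_k)$ and $(T'_j)$, respectively, with $v_{j_0}=u_{c(j_0)}$. Then, for every minimizer $p$ and all $j\ge j_0$,
\[d(u_{a(j)},v_j)\le9(K+3)\sqrt{d^2(u_{a(j_0)-1},p)-d^2(u_{c(j)},p)}.\]
\end{theorem}
\begin{proof}
Let $E_k$ and $E'_j$ be the numbers attached to the two descent sequences. Put $M=K+3$ and, for $j\ge j_0$,
\begin{gather*}
\rho_j=d(u_{a(j)},u_{c(j)}),\qquad \varepsilon_j=12\rho_j^2+2T_{c(j)}f(u_{c(j)}),\\
\Lambda_j=d^2(u_{a(j)},v_j)+\tfrac14T'_jf(v_j).
\end{gather*}
These quantities are finite by \eqref{D2}.

\medskip\noindent{\bf Claim 1:} $\Lambda_{j+1}\le\Lambda_j+\varepsilon_j$.

\noindent{\bf Proof of claim:} Write $u=u_{a(j)}$, $z=u_{c(j)}$ and $\delta=d(v_j,v_{j+1})$. By \eqref{quad}, then \eqref{D1} for $(v_j)$, and $T'_{j+1}\le T_{c(j)}$,
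\begin{align*}
d^2(u,v_{j+1})-d^2(u,v_j)&\le d^2(v_{j+1},z)-d^2(v_j,z)+2\delta\rho_j\\
&\le-E'_j+2T_{c(j)}f(z)+2\delta\rho_j.
\end{align*}
Now sum \eqref{D1} for $(u_k)$ over $a(j)\le k<a(j+1)$, with test point $v_{j+1}$. Since $T_{a(j+1)}\le T'_{j+1}/4$, this gives
\[d^2(u_{a(j+1)},v_{j+1})\le d^2(u,v_{j+1})+\tfrac12T'_{j+1}f(v_{j+1}).\]
Hence $\Lambda_{j+1}\le d^2(u,v_{j+1})+\frac34E'_j$, by \eqref{D2}. Combining these estimates with \eqref{D3}, we obtain
\begin{align*}
\Lambda_{j+1}-\Lambda_j&\le-\tfrac14\big(E'_j+T'_jf(v_j)\big)+2\delta\rho_j+2T_{c(j)}f(z)\\
&\le-\tfrac1{12}\delta^2+2\delta\rho_j+2T_{c(j)}f(z)\le\varepsilon_j.\tag*{$\blacksquare$}
\end{align*}

\noindent{\bf Claim 2:} Each set $N_j=\{k\mid a(j)\le k<c(j)\}$ has at most $M$ elements, and each $k$ belongs to $N_j$ for at most $M$ values of $j$.

\noindent{\bf Proof of claim:} If $a(j)<k<c(j)$, then $T_k$ lies in $(T'_j/4,T'_j)$ or in $[T'_j,T'_{j+1}]$. This allows at most $2+K$ values of $k$. If $k\in N_j$, then $T_k<T'_{j+1}$ and $T'_j<4T_{k+1}$. At most one such $j$ has $T'_j<T_k$, at most $K$ have $T'_j\in[T_k,T_{k+1}]$, and at most two have $T'_j\in(T_{k+1},4T_{k+1})$.\hfill$\blacksquare$

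\medskip
By \eqref{D2} and \eqref{D3}, $d^2(u_k,u_{k+1})\le3(E_k+E_{k-1})$ and $T_{c(j)}f(u_{c(j)})\le E_{c(j)-1}$. The Cauchy--Schwarz inequality and the first half of Claim 2 therefore give
\[\varepsilon_j\le37M\sum_{k\in N_j}(E_k+E_{k-1}).\]
By the second half of Claim 2 and \eqref{D1} with $z=p$,
\[\sum_{i=j_0}^j\varepsilon_i\le74M^2\sum_{k=a(j_0)-1}^{c(j)-1}E_k\le74M^2\big(d^2(u_{a(j_0)-1},p)-d^2(u_{c(j)},p)\big).\]
Finally, $v_{j_0}=u_{c(j_0)}$ and $T'_{j_0}\le T_{c(j_0)}/2$ imply $\Lambda_{j_0}\le\varepsilon_{j_0}/12$. The theorem follows from Claim 1, as $\frac{13}{12}\cdot74<81$.
\end{proof}

\begin{corollary}\label{pos}
\begin{enumerate}[(i)]
\item If $\gamma$ and $\gamma'$ interlace, then $\gamma\in\cS(f)$ if and only if $\gamma'\in\cS(f)$.
\item If $\gamma_n=O(\sigma_n)$, then $\gamma\in\cS(f)$ if and only if every trajectory of the gradient flow converges strongly.
\end{enumerate}
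\end{corollary}
\begin{proof}
(i) Let $\gamma'\in\cS(f)$, let $(x_n)$ be a $\gamma$-orbit, and let $\eta>0$. Put $u_k=x_{n_k}$. Since $d(u_k,p)$ converges, we can choose $j_0$ so that the bound in Theorem~\ref{shadow} is at most $\eta$ for all $j\ge j_0$. The $\gamma'$-orbit started from $u_{c(j_0)}$ at index $n'_{j_0}$ converges to a minimizer $q$. By Lemma~\ref{sample} and Theorem~\ref{shadow}, $\limsup_jd(u_{a(j)},q)\le\eta$. As $d(x_n,q)$ is nonincreasing, its limit is at most $\eta$. Since $\eta$ was arbitrary, $(x_n)$ is Cauchy. The converse follows by symmetry.

(ii) By Lemma~\ref{comb}.(i), the same argument applies with either of the two processes replaced by the flow, observed at the times $2^k$.
\end{proof}

\section{Counterexamples for non-interlacing step-sizes}\label{sec-neg}

Like the examples of Baillon \cite{Bai78} and Hundal \cite{Hun04}, our functions will drive an orbit through infinitely many new directions, with little loss of norm. Here we must also make every orbit with the other step-sizes lose all of its norm. We first reduce this to a problem about projections in finite dimensions.

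A {\it chain} is a family $C_1\supseteq\dots\supseteq C_m$ of compact convex subsets of a Euclidean space $W$, where $C_m$ is a single point. A {\it selection} is a set $I=\{i_1<\dots<i_r\}\subseteq[m]:=\{1,\dots,m\}$ with $i_r=m$. Writing $P_C$ for the metric projection onto $C$, we associate with it
\[z_0=0,\qquad z_l=P_{C_{i_l}}z_{l-1},\qquad Q(I)=\sum_{l=1}^r\|z_l-z_{l-1}\|^2.\]
It is easy to see that omitting sets can make $Q$ much larger. It can also make $Q$ much smaller, and this is why large steps can do harm.

\begin{proposition}\label{chains}
For every $R>0$ there exist
\begin{enumerate}[(i)]
\item a chain and a selection $I$ with $Q(I)>R\,Q([m])$;
\item a chain and a selection $I$ with $Q([m])>R\,Q(I)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $m>R$, $C_i=[i,m]\subseteq\R$ and $I=\{m\}$. Then $Q(I)=m^2$ and $Q([m])=m$.

(ii) Fix an integer $L>R$. Put $g_l=\max(L-l,0)$ for $l\ge1$, and $G=(\sum_lg_l^2)^{1/2}$. Choose $N$ so large that
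\begin{equation}\label{N}
\sqrt{2LN}-G-1>\sqrt{2RN}.
\end{equation}
Let $W$ have the orthonormal basis $e_0,\dots,e_{N+L},e'_1,\dots,e'_N,e''_1,\dots,e''_N$. For $0\le n\le N$, define
\[p_n=ne_0+\sum_{i=1}^ne_i,\qquad q_n=p_n-\sum_{l=1}^Lg_le_{n+l}+\sqrt{2L}\sum_{i=1}^ne'_i,\]
and $Z_n=\{p_j,q_j\mid n\le j\le N\}$. We check that, for $n\ge1$ and $z\in Z_n$,
\begin{equation}\label{pq}
\langle p_n-p_{n-1},z-p_n\rangle\ge0\qquad\text{and}\qquad\|q_n-z\|\le\|q_{n-1}-z\|.
\end{equation}
For $z=p_j$ or $z=q_j$, the inner product equals $j-n$. For the second inequality, we compute
\begin{align*}
\|q_{n+k}-q_n\|^2&=k^2+2Lk+\sum_{l=1}^k(1+g_l)^2+\sum_{l\ge1}(g_l-g_{k+l})^2,\\
\|p_{n+k}-q_n\|^2&=k^2+2Ln+\sum_{l=1}^k(1+2g_l)+G^2.
\end{align*}
When $(n,k)$ is replaced by $(n-1,k+1)$, the first expression increases, because $(g_l)$ is nonincreasing. The second changes by $2(k+1+g_{k+1}-L)\ge0$. This proves \eqref{pq}.

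Next, join $q_{n-1}$ to $q_n$ by a half-circle in a new dimension. With $c_n=(q_{n-1}+q_n)/2$, $h_n=(q_n-q_{n-1})/2$ and $\varrho=\|h_n\|$, which does not depend on $n$, let
\[w_n(t)=c_n-(\cos t)h_n+\varrho(\sin t)e''_n,\qquad 0\le t\le\pi.\]
Let $C_n(t)$ be the convex hull of $Z_n$, the arc $w_n([t,\pi])$ and all the half-circles $w_j$ with $j>n$. These compact sets decrease as $(n,t)$ increases lexicographically.

A point of $w_j$, $j>n$, is a convex combination of points of $Z_n$ plus a multiple of $e''_j$. Hence the first inequality in \eqref{pq} holds on all of $C_n(\pi)$, and so
\begin{equation}\label{coarse}
P_{C_n(\pi)}p_{n-1}=p_n.
\end{equation}
We also have
\begin{equation}\label{tangent}
\langle\dot w_n(t),z-w_n(t)\rangle=\langle\dot w_n(t),z-c_n\rangle\ge0\qquad\text{for all }z\in C_n(t).
\end{equation}
Indeed, for $z=w_n(t')$ with $t'\ge t$, the inner product is $\varrho^2\sin(t'-t)$. For $z\in Z_n$ it is $(\sin t)\langle h_n,z-c_n\rangle$, which is nonnegative by the second inequality in \eqref{pq}. The later half-circles are handled as before.

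Choose an integer $B\ge N\varrho\pi^2/2$ and put $\tau=\pi/B$. Our chain consists of the sets $C_n(i\tau)$, $1\le n\le N$, $1\le i\le B$, followed by $\{p_N\}$. Let $I$ select the sets $C_n(\pi)$ and $\{p_N\}$. By \eqref{coarse}, $Q(I)=2N$.

Now project onto all the sets in turn. By \eqref{tangent}, $P_{C_n(t)}$ maps $w_n(t)-\tau\dot w_n(t)$ to $w_n(t)$. The former point is within $\varrho\tau^2/2$ of $w_n(t-\tau)$. Projections are nonexpansive and $\|z_0-q_0\|=G$, so
\[\|z_{NB}-q_N\|\le G+NB\varrho\tau^2/2\le G+1.\]
Since $\|q_N-p_N\|\ge\sqrt{2LN}$, the last projection moves the point by at least $\sqrt{2LN}-G-1$. By \eqref{N}, $Q([m])>2RN$.
\end{proof}

Passing to cones turns $Q$ into a loss of norm. Given a chain in $W$, a unit vector $u\perp W$ and $\varepsilon>0$, consider the closed convex cones
\[\widehat C_i=\R_+(u+\varepsilon C_i)\subseteq\R_+u\oplus W.\]
The last one is a ray, spanned by a unit vector $u^+$. Projecting $u$ successively onto the cones $\widehat C_i$, $i\in I$, produces a point $\kappa_\varepsilon(I)u^+$, where $0\le\kappa_\varepsilon(I)\le1$.

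\begin{lemma}\label{cones}
As $\varepsilon\to0$, we have $\kappa_\varepsilon(I)^2=1-\varepsilon^2Q(I)+O(\varepsilon^3)$.
\end{lemma}
\begin{proof}
Let $z\in W$, $z'=P_{C_i}z$ and $\nu=\varepsilon(z-z')-\varepsilon^2\langle z-z',z'\rangle u$. For $c\in C_i$,
\[\langle\nu,u+\varepsilon c\rangle=\varepsilon^2\langle z-z',c-z'\rangle\le0,\]
with equality for $c=z'$. So $u+\varepsilon z'$ is the projection onto $\widehat C_i$ of the point $u+\varepsilon z'+\nu=u+\varepsilon z+O(\varepsilon^2)$. By induction, the successive projections of $u$ are $u+\varepsilon z_l+O(\varepsilon^2)$. It remains to sum the identity $\|v\|^2-\|Pv\|^2=\|v-Pv\|^2$, which holds for the projection $P$ onto any closed convex cone.
\end{proof}

We can now show that interlacing is the only constraint on $\cS(f)$ within a countable family.

\begin{theorem}\label{neg}
Let $\mathcal G$ and $\mathcal B$ be nonempty, at most countable sets of step-size sequences, such that no member of $\mathcal G$ interlaces with a member of $\mathcal B$. Then there is a convex function $f:\ell^2\to\R$, with a $1$-Lipschitz gradient and with $0$ as its only minimizer, such that
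\[\mathcal G\subseteq\cS(f)\qquad\text{and}\qquad\mathcal B\cap\cS(f)=\emptyset.\]
\end{theorem}
\begin{proof}
Suppose first that $\mathcal B=\{\beta\}$.

\medskip\noindent{\it The cones.} List the members of $\mathcal G$ so that each occurs infinitely often, and let $\gamma$ be the $r$-th entry, $r\ge1$. Label the pair $\gamma,\beta$ as in Lemma~\ref{comb}.(ii). Apply Proposition~\ref{chains} with $R=2^r$, using part (i) if $\gamma$ is coarse and part (ii) if $\gamma$ is fine. Assign the selection $I$ to the coarse sequence and $[m]$ to the fine one. In both cases the assigned selections satisfy $Q(I_\gamma)>2^rQ(I_\beta)$. By Lemma~\ref{cones}, we can fix $\varepsilon$ so that $\mu=\kappa_\varepsilon(I_\gamma)$ and $\lambda=\kappa_\varepsilon(I_\beta)$ satisfy
\[\tfrac12\le\mu<\lambda^{2^r}\le1.\]
Call these data a {\it block for $\gamma$}. Replace the $r$-th entry of the list by $h$ copies of this block, where $h$ is least with $\mu^h\le1/2$. Then $h(1-\mu)\ge1/2$. Also $\mu^h\ge1/4$, so $\lambda^h\ge4^{-2^{-r}}$.

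We obtain a sequence of blocks, indexed by $k\ge1$, with spaces $W_k$ and factors $\mu_k,\lambda_k$ such that
\begin{equation}\label{factors}
\prod_k\lambda_k\ge\frac14,\qquad\sum_{\text{blocks $k$ for }\gamma}(1-\mu_k)=\infty\quad\text{for each }\gamma\in\mathcal G.
\end{equation}
Let $H=\R u_1\oplus W_1\oplus W_2\oplus\cdots$, where $\|u_1\|=1$, and let $H_k=\R u_1\oplus W_1\oplus\dots\oplus W_k$. Recursively, form the cones $\widehat C\subseteq H_k$ of block $k$ with $u=u_k$, and set $u_{k+1}=u^+$. Number the cones $\widehat C\oplus H_k^\perp$ of all the blocks consecutively as $D_1,D_2,\dots$, block $k$ occupying the indices $b_{k-1}<i\le b_k$. With $b_0=0$ and $D_0=\R_+u_1\oplus H_0^\perp$, we have
\[D_{b_{k-1}}=\R_+u_k\oplus H_{k-1}^\perp=\R_+u_k\oplus W_k\oplus H_k^\perp.\]
Hence $D_0\supseteq D_1\supseteq\cdots$. Write $P_i=P_{D_i}$.

\medskip\noindent{\it The time scales.} We shall choose numbers $t_0=1,t_1,t_2,\dots$ with $4^it_i\le4^{-i-1}t_{i+1}$. For a given step-size sequence, call a partial sum $\sigma_n$ a {\it stop at $i$} if
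\[4^it_i\le\sigma_n\le4^{-i-1}t_{i+1},\]
and let $n(i)$ be the index of the last such stop, if there is one. Say that the sequence {\it links} $i$ to $j>i$ if it has stops at both, and either $j=i+1$ or a single step leads from a stop at $i$ to a stop at $j$.

\medskip\noindent{\bf Claim 1:} The $t_i$ can be chosen so that, whenever block $k$ is a block for $\gamma$ and $\alpha\in\{\gamma,\beta\}$, the sequence $\alpha$ links any two consecutive elements of $b_{k-1}+(\{0\}\cup I_\alpha)$.

\noindent{\bf Proof of claim:} Treat the blocks in order. Let $i<j$ be consecutive elements of the above set for the coarse sequence of the current block, and suppose that $t_0,\dots,t_i$ are chosen. By Lemma~\ref{comb}.(ii), there is a step $[\sigma,\sigma^+]$ of the coarse sequence containing partial sums $s_i<\dots<s_j$ of the fine sequence with $s_l\ge16^ls_{l-1}$. We take $\sigma$ larger than $4^it_i$ and than all partial sums chosen earlier. Set $t_l=4^ls_{l-1}$ for $i<l\le j$.

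Then $\sigma$ and $s_i$ are stops at $i$, and $s_l$ is a stop at $l$ for $i<l<j$. Also $4^jt_j\le s_j\le\sigma^+$, and the next stage will ensure $\sigma^+\le4^{-j-1}t_{j+1}$. So $s_j$ and $\sigma^+$ are stops at $j$.\hfill$\blacksquare$

\medskip\noindent{\it The function.} Define
\[f(x)=\sum_{l\ge1}\frac{d^2(x,D_l)}{2t_l},\qquad\text{so that}\qquad\nabla f(x)=\sum_{l\ge1}\frac{x-P_lx}{t_l},\]
and let $f_j$ be the sum of the first $j$ terms. The function $f$ is convex and has its minimum $0$ at the origin, so norms are nonincreasing along orbits. Since $t_{l+1}\ge4t_l$, its gradient is $1$-Lipschitz and
\begin{equation}\label{tail}
\|\nabla(f-f_j)(x)\|\le2\|x\|/t_{j+1}.
\end{equation}

\noindent{\bf Claim 2:} If $\alpha$ links $i$ to $j$, then for every $\alpha$-orbit $(x_n)_{n\ge n(i)}$ and every $v\in D_i$,
\[\|x_{n(j)}-P_jv\|\le\|x_{n(i)}-v\|+2^{1-j}\|v\|.\]
{\bf Proof of claim:} By nonexpansiveness, we may assume $x_{n(i)}=v$. Let $(y_n)$ be the $\alpha$-orbit of $f_j$ with $y_{n(i)}=v$. The point $x_{n+1}$ is the value of the resolvent of $f_j$, of order $\alpha_n$, at $x_n-\alpha_n\nabla(f-f_j)(x_{n+1})$. So \eqref{tail} gives
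\[\|x_{n(j)}-y_{n(j)}\|\le2\sigma_{n(j)}\|v\|/t_{j+1}\le4^{-j}\|v\|.\]
It remains to show that $\|y_{n(j)}-P_jv\|\le2^{-j}\|v\|$. Note that any stop at $j$ exceeds $\sigma_{n(i)}$ by at least $(4^j-1)t_j$, and that $\delta:=\|v-P_jv\|\le\|v\|$.

Suppose that $j=i+1$. The segment from $v$ to $P_jv$ lies in $D_i$, and on it $\nabla f_j(y)=(y-P_jv)/t_j$. Hence $(y_n)$ stays on this segment, and
\[\|y_{n(j)}-P_jv\|=\delta\prod_{n(i)\le n<n(j)}(1+\alpha_n/t_j)^{-1}\le4^{-j}\delta.\]

Otherwise, $\alpha_{n(i)}\ge(4^j-1)t_j$. Put $y=y_{n(i)+1}$ and $\rho=d(y,D_j)$, so that $\|v-y\|\ge|\delta-\rho|$. Since $f_j(P_jv)=0$, inequality \eqref{res} for $f_j$ yields
\[\|y-P_jv\|^2\le\delta^2-(\delta-\rho)^2-(4^j-1)\rho^2=2\delta\rho-4^j\rho^2\le4^{-j}\delta^2.\]
Later steps do not increase the distance to the minimizer $P_jv$ of $f_j$.\hfill$\blacksquare$

\medskip\noindent{\bf Claim 3:} For $\gamma\in\mathcal G$, every $\gamma$-orbit converges strongly to $0$.

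\noindent{\bf Proof of claim:} We may assume that the orbit starts at index $0$. By nonexpansiveness and density, we may also assume that $x_0\in H_{k_0}$ for some $k_0\ge1$. Let $k>k_0$ be a block for $\gamma$, and put $i=b_{k-1}$ and $n=n(i)$. By \eqref{val},
\[d^2(x_n,D_i)\le2t_if(x_n)\le4^{-i}\|x_0\|^2.\]
Moreover, $x_n=x_0-\sum_{l<n}\gamma_l\nabla f(x_{l+1})$, and $\nabla f_i$ takes its values in $H_{k-1}$. By \eqref{tail}, the component of $x_n$ in $H_{k-1}^\perp$ has norm at most $4^{-i}\|x_0\|$. Thus the projection $v$ of $x_n$ onto $\R_+u_k$ satisfies $\|x_n-v\|\le2^{1-i}\|x_0\|$ and $\|v\|\le\|x_n\|$.

Projecting $v$ onto the cones of block $k$ selected by $I_\gamma$ produces $\mu_k\|v\|u_{k+1}$. Claims 1 and 2 therefore give
\[\|x_{n(b_k)}\|\le\mu_k\|x_{n(b_{k-1})}\|+2^{2-b_{k-1}}\|x_0\|.\]
So during this block the norm drops by at least $(1-\mu_k)\lim_n\|x_n\|-2^{2-b_{k-1}}\|x_0\|$. The total drop over all blocks is finite, and \eqref{factors} forces $\lim_n\|x_n\|=0$.\hfill$\blacksquare$

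\medskip\noindent{\bf Claim 4:} Some $\beta$-orbit does not converge strongly.

\noindent{\bf Proof of claim:} Minimizers give constant orbits, so by Claim 3 the only minimizer is $0$. Choose $k$ with $b_{k-1}\ge4$, and start a $\beta$-orbit from $u_k$ at index $n(b_{k-1})$. By Claims 1 and 2, for all $l\ge k$,
\[\|x_{n(b_l)}-\lambda_k\cdots\lambda_l\,u_{l+1}\|\le\sum_{j>b_{k-1}}2^{1-j}\le\frac18.\]
By \eqref{factors}, $\|x_n\|\ge1/8$ along the whole orbit. A strong limit would have to be the minimizer $0$, so there is none.\hfill$\blacksquare$

\medskip
This settles the case $\mathcal B=\{\beta\}$. In general, construct a function $f^\beta$ on a space $H^\beta$ for each $\beta\in\mathcal B$, and put $f(x)=\sum_\beta f^\beta(x^\beta)$ on $\bigoplus_\beta H^\beta\cong\ell^2$. This function is finite, since $0\le f^\beta(y)\le\|y\|^2/2$. It is convex, its gradient is $1$-Lipschitz, and its only minimizer is $0$. Its resolvents act componentwise, so no $\beta\in\mathcal B$ belongs to $\cS(f)$. For $\gamma\in\mathcal G$, the norm of each component of an orbit decreases to $0$, and the orbit tends to $0$ by dominated convergence.
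\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The implication (i)$\Rightarrow$(ii) is Corollary~\ref{pos}.(i), and (ii)$\Rightarrow$(iii) is trivial. If (i) fails, then Theorem~\ref{neg} with $\mathcal G=\{\gamma\}$ and $\mathcal B=\{\gamma'\}$ shows that (iii) fails.
\end{proof}

\begin{corollary}
Suppose that $\sup_{n\ge1}\gamma_n/\sigma_n=\infty$. Then each of the two implications in Corollary~\ref{pos}.(ii) fails for some convex function on $\ell^2$ with a $1$-Lipschitz gradient and a unique minimizer.
\end{corollary}
\begin{proof}
By Lemma~\ref{comb}.(i), $\gamma$ and $\mathbf1$ do not interlace. Apply Theorem~\ref{neg} to this pair in both orders, and apply Corollary~\ref{pos}.(ii) to $\mathbf1$.
\end{proof}

\end{document}
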